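\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ws}{W^{\star}}
\newcommand{\Wh}{\widehat{W}}

\title{Safety Without Calibration:\\A Short Proof of the PRCD-MAP Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal discovery method that consults a prior should lose little when the prior is wrong. For PRCD-MAP, Shan and Zhou formalize this as an oracle inequality: the trust level learned by empirical Bayes has excess risk within order $T^{-1}$ of the best one. We give a short proof that never examines how trust is learned. The penalty weights are bounded, and convexity along one line segment then confines the excess risks of \emph{all} priors and \emph{all} trust levels to a single interval of length $O_p(T^{-1})$. The prior-dependent term of the original bound disappears. We use a premise that the original proof asserts but its statement omits: the true parameter uniquely minimizes the population Huber risk over DAGs. We verify this premise for Gaussian, Laplace and Student-$t$ noise. A two-variable example shows that without it the inequality is false.
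\end{abstract}

\section{Introduction}

Experts and language models can suggest causal edges, but their suggestions come with no error rate. PRCD-MAP \citep{shan} turns a matrix $P$ of such suggestions into penalty weights for a structural vector autoregression. A temperature $\tau$, learned by empirical Bayes (EB), sets how strongly the weights follow $P$.

The main guarantee of \citet[Corollary~4]{shan} concerns the excess risk $\cE$ at the learned temperature $\hat\tau$. With $d$ variables, $s$ true edges and $T$ observations, it reads
\begin{gather}
\cE(\hat\tau)\le\inf_\tau\cE(\tau)+\Delta_{\rm proxy}+O_p\Big(\frac{\sqrt s\log d}{T}\Big),\label{eq:oracle}\\
\Delta_{\rm proxy}=\frac{C_1\|\tau_{\rm EB}\|_\infty^2\|P-A^\star\|_F^2}{T}
\le\frac{C_1\tau_{\max}^2d^2}{T}\,\mathrm{acc}\,(1-\mathrm{acc}).\label{eq:proxy}
\end{gather}
Here $A^\star$ is the true adjacency matrix, $\tau_{\rm EB}$ is the population EB temperature, and $\mathrm{acc}$ is the accuracy of the prior. Their $\varepsilon$-safety guarantee is the resulting comparison with the no-prior baseline. Their proof tracks $\hat\tau$. It passes through a restricted eigenvalue lemma, support recovery, implicit differentiation of the estimator, a calibration theorem and a convergence rate for $\hat\tau$.

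None of these steps is needed. For large $T$ the segment from the true parameter to the estimate consists of DAGs, and the loss is strongly convex along it. Convexity at one endpoint bounds $\cE$ from below, and optimality at the other bounds it from above. Neither bound involves $P$ or $\tau$.

\medskip\noindent The contributions are as follows.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A short proof with a stronger conclusion.} We obtain \eqref{eq:oracle}--\eqref{eq:proxy} with $C_1=0$, for every rule that selects $\tau$ (Theorem~\ref{thm:main}, Cor.~\ref{cor:oracle}). No irrepresentable condition or active-set assumption is used.
\item \textbf{A necessary correction.} The statement as printed admits no proof: under its hypotheses the gap in \eqref{eq:oracle} can have order $T^{-1/2}$ (Prop.~\ref{prop:tie}). We therefore assume the uniqueness that \citet{shan} assert, without argument, in Step~1 of the proof of their Theorem~1.
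\item \textbf{Verification for standard noise.} That uniqueness holds for all i.i.d.\ Gaussian scale mixtures (Prop.~\ref{prop:mix}), so for these laws nothing is added to the original hypotheses.
\end{itemize}

\section{Related Work}

The only earlier argument for \eqref{eq:oracle} known to us is that of \citet{shan}. Our tools are standard. What is new is their use on both sides of the excess risk, which makes an analysis of EB unnecessary.

\paragraph{Weighted penalties.}
Splitting the $\ell_1$ norm on and off the support is the usual Lasso argument \citep{brt}. The closest result is the weighted Lasso bound of \citet[Theorem~6.1]{gbz}, which depends on the weights only through their size. Extracting an extra quadratic term from optimality is familiar from sharp oracle inequalities \citep{bt}. These works have squared loss and no acyclicity constraint.

\paragraph{Curvature and localization.}
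Keeping only residuals in the quadratic zone is the standard source of Huber curvature \citep{szf,fgj}. Our localization is Wald's consistency argument combined with convexity, as in \citet{hp}. \citet{spin} use a related compactness argument for structural autoregressions.

\paragraph{Identifiability and ties.}
Equal noise variances identify a DAG through the Gaussian likelihood or least squares \citep{pb,lb}. \citet{cbn} study an absolute-residual score under Gaussian scale mixtures. Proposition~\ref{prop:mix} is a Huber analogue. It combines a concavity comparison of the kind in \citet{ent} with sink removal \citep{gh}. That multiple risk minimizers cause slow rates is known in learning theory \citep{lm}, and Proposition~\ref{prop:tie} realizes this effect inside PRCD-MAP.

\section{PRCD-MAP: Safety via Bounded Weights}

\subsection{Problem Formulation}

Let $x_t\in\mathbb R^d$, $d\ge2$, and let $z_t$ stack $x_t,x_{t-1},\dots,x_{t-K}$. A parameter $W$ stacks $d\times d$ blocks $W_0,\dots,W_K$ and has $p=(K+1)d^2$ entries. Let $\cD$ be the closed set of parameters whose instantaneous block $W_0$ is acyclic, self-loops being excluded. The data are the stationary causal solution of the stable system
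\[
x_t=W^{\star\top}z_t+\epsilon_t,\qquad \Ws\in\cD,
\]
with i.i.d.\ noise vectors $\epsilon_t$. Write $S$ for the support of $\Ws$, $s=|S|\ge1$, and $\Sigma=\E z_tz_t^\top$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise. Limits are taken as $T\to\infty$ with the model fixed; Remark~\ref{rem:uniform} explains why.

\subsection{MAP Objective and Excess Risk}

Let $\ell(r)=\frac12r^2-\frac12(|r|-h)_+^2$ be the Huber loss. Its threshold $h$ exceeds the noise standard deviation $\sigma$, the PRCD-MAP default being $h=1.35\sigma$. Put
\[
L(W)=\frac1{Td}\sum_{t=1}^T\sum_{j=1}^d\ell\big(x_{tj}-z_t^\top W_{\cdot j}\big),\qquad
\rho_\tau(W)=\sum_e\Big(\lambda_1c_e|W_e|+\frac{\lambda_2}2\Omega_eW_e^2\Big),
\]
and $R=\E L$. The prior and the temperature determine numbers $\widehat P_{ij}=\mathrm{sigmoid}(\tau_{ij}\operatorname{logit}P_{ij})$, after $P$ is clipped away from $0$ and $1$. Instantaneous entries have $c_e=\frac32-\widehat P_{ij}$, lagged entries have $c_e=1$, and $\Omega_e=1.001-\widehat P_{ij}$. Our upper bounds use only
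\begin{equation}\label{eq:box}
\tfrac12\le c_e\le\tfrac32,\qquad 0\le\Omega_e\le2.
\end{equation}
Let $\Wh_\tau$ be any minimizer of $L+\rho_\tau$ over $\cD$. As in \citet{shan}, the excess risk is measured in sample:
\[
\cE(\tau)=L(\Wh_\tau)-L(\Ws).
\]
Temperatures lie in $[\tau_{\min},\tau_{\max}]=[10^{-3},2]$. A rule $\hat\tau$ is \emph{$\varepsilon$-safe} for a distribution $\Pi$ of priors if $\E_\Pi\cE(\hat\tau)\le\E_\Pi\cE(\tau_{\min}\mathbf 1)+\varepsilon$.

\subsection{Theoretical Properties}

This subsection gives the statements. Appendix~\ref{app} proves them in the same order.

\begin{assumption}[Regularity]\label{asm:reg}
(i) The process $x_t$ is geometrically $\beta$-mixing. (ii) The noise has mean zero, covariance $\sigma^2I\succ0$ and finite third moments. (iii) Its coordinates are independent, or have a joint density.
\end{assumption}

\begin{assumption}[Uniqueness]\label{asm:uniq}
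$\Ws$ is the only minimizer of $R$ on $\cD$.
\end{assumption}

Parts (i) and (ii) are weaker than Assumption~1 of \citet{shan}. Part (iii) is how we read their ``i.i.d.\ noise''; independent coordinates are the usual convention for this model \citep{dyno}.

Call an entry $(i,j)$ \emph{admissible} if adding it to the true graph creates no instantaneous cycle. Thus either it is lagged, or $i$ is neither $j$ nor a descendant of $j$. Let $H_j$ be the submatrix of $\E[\mathbf 1\{|\epsilon_{tj}|<h\}z_tz_t^\top]$ indexed by those $i$ with $(i,j)$ admissible. The least eigenvalue $\mu$ among these matrices is positive (App.~\ref{app:prelim}). Define
\[
\kappa=\frac{\mu}{4d},\qquad
\Lambda=\tfrac32\lambda_1+2\lambda_2\|\Ws\|_\infty,\qquad
\gamma=\max_{e\text{ admissible}}|\partial_eL(\Ws)|.
\]
None of them depends on the prior or the temperature.

\begin{theorem}[Uniform Excess-Risk Bound]\label{thm:main}
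Let Assumptions~\ref{asm:reg} and~\ref{asm:uniq} hold, and let $\lambda_1,\lambda_2\ge0$ tend to zero. Almost surely, for all large $T$, every prior and every temperature satisfy
\[
-\frac{p\gamma^2}{4\kappa}\le\cE(\tau)\le\frac{s\Lambda^2}{4\kappa},\qquad
\|\Wh_\tau-\Ws\|\le\frac{\sqrt s\,\Lambda+\sqrt p\,\gamma}{2\kappa}.
\]
When $\lambda_1\ge3\gamma$, they also satisfy $\cE(\tau)\ge-s\Lambda^2/(2\kappa)$ and $\|\Wh_\tau-\Ws\|\le\sqrt s\,\Lambda/\kappa$.
\end{theorem}

\begin{corollary}[Oracle Inequality and Safety]\label{cor:oracle}
Let Assumptions~\ref{asm:reg} and~\ref{asm:uniq} hold, and let $\lambda_1,\lambda_2=O(\sqrt{\log d/T})$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item There is $\varepsilon_T=O_p(\sqrt s\log d/T)$, not depending on the prior, such that almost surely, for all large $T$, every rule $\hat\tau$ satisfies
\[
\cE(\hat\tau)\le\inf_\tau\cE(\tau)+\varepsilon_T
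\]
and is $\varepsilon_T$-safe for every $\Pi$. Hence \eqref{eq:oracle}--\eqref{eq:proxy} hold with $C_1=0$.
\item Take $\lambda_1=(M/d)\sqrt{\log d/T}$ and $\lambda_2\le M'\lambda_1$, and put $B=\frac32+2M'\|\Ws\|_\infty$. With probability at least $1-2(K+1)d^{\,2-M^2/(18\nu^2)}-o(1)$, where $\nu$ is the noise constant of Lemma~\ref{lem:grad},
\[
\varepsilon_T\le\frac{3M^2B^2}{\mu}\cdot\frac{s\log d}{dT}
\le\frac{3M^2B^2\sqrt{K+1}}{\mu}\cdot\frac{\sqrt s\log d}{T}.
\]
\item With the same tuning, there is $c>0$, independent of $M$, such that $\inf_\tau\cE(\tau)\ge cM^2s\log d/(dT)$ with a probability whose lower limit tends to one as $M\to\infty$.
\end{enumerate}
\end{corollary}

Part (b) makes the dependence on $s$ and $d$ explicit. The factor $1/d$ in $\lambda_1$ matches the normalization of $L$, which \citet{shan} absorb into the units of $\lambda_1$ and $\lambda_2$. Part (c) is their $\Omega(s/T)$ oracle floor, with a constant depending on $d$. It needs a lower bound on the penalty, since $\cE\le0$ when $\lambda_1=\lambda_2=0$. Theorem~\ref{thm:main} also gives their Proposition~3 with $C_1=0$, and the estimation rate of their Theorem~1.

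\begin{proposition}[Uniqueness for Gaussian Scale Mixtures]\label{prop:mix}
Suppose the $\epsilon_{tj}$ are i.i.d.\ copies of $\sqrt V\,G$, where $G$ is standard normal, $V>0$ is independent of $G$, and $\E V=\sigma^2$. Then Assumption~\ref{asm:uniq} holds. This includes Gaussian, Laplace and Student-$t$ noise.
\end{proposition}

\begin{proposition}[Failure without Uniqueness]\label{prop:tie}
There are a model with $d=2$ and $K=1$, a prior, and $c>0$ with the following properties. The series have unit variance, the noise coordinates are bounded and i.i.d., $h=1.35\sigma$, $\lambda_1=T^{-1/2}$ and $\lambda_2=0$. Assumption~1 of \citet{shan} holds, and their Assumption~2 holds with probability tending to one. Yet the EB temperature satisfies
\[
\liminf_{T\to\infty}\PP\big(\cE(\hat\tau)-\cE(\tau_{\min}\mathbf 1)\ge cT^{-1/2}\big)>0.
\]
Thus \eqref{eq:oracle} fails for every constant $C_1$, and so does safety at rate $T^{-1}$.
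\end{proposition}

\section{Conclusion and Limitations}

PRCD-MAP is safe because its weights stay in the box \eqref{eq:box}. The guarantee is the same for grouped EB, per-edge trust networks and fixed trust, so it does not by itself show a benefit from learning trust.

\medskip\noindent\textbf{Limitations.}
(i)~We prove the corrected statement, under Assumptions~\ref{asm:reg}(iii) and~\ref{asm:uniq}.
(ii)~The constants are explicit, but the sample size at which they apply depends on the model. A condition $T\ge C_0s\log d$ alone cannot suffice (Remark~\ref{rem:uniform}).
(iii)~The abstract of \citet{shan} drops the remainder in \eqref{eq:oracle}. We keep it, as their formal statements do, and do not claim $\varepsilon=0$ at $\mathrm{acc}\in\{0,1\}$.
(iv)~As in their theory, minimization is exact. Their claims on support recovery, calibration and per-edge trust are neither used nor established here.

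\appendix
\section{Theoretical Analysis and Proofs}\label{app}

The oracle inequality is proved in \ref{app:prelim}--\ref{app:cor}. The last two subsections concern only the status of Assumption~\ref{asm:uniq}.

\subsection{Notation and Preliminaries}\label{app:prelim}

Besides the ergodic theorem, we cite two results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Finite convex functions on $\mathbb R^p$ that converge to finite limits on a dense set converge uniformly on compact sets \citep[Theorem~10.8]{rock}.
\item Let $Y_t$ be centered and strictly stationary, with $\E|Y_0|^3<\infty$ and strong mixing coefficients satisfying $\sum_n\alpha(n)^{1/3}<\infty$. Then $T^{-1/2}\sum_{t\le T}Y_t$ converges in law to a centered normal variable with finite, possibly zero, variance $\sum_{n\in\mathbb Z}\E Y_0Y_n$ (\citealp{ibr}; \citealp[Theorem~5]{jones}).
\end{enumerate}

By stability, $z_t$ is a moving average of the noise with summable coefficients. It is therefore ergodic and has finite third moments. Given the noise before time $t-K$, it is an invertible affine image of $(\epsilon_t,\dots,\epsilon_{t-K})$. Hence $\Sigma\succ0$, and $z_t$ has a density if the noise does.

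\paragraph{Positivity of $\mu$.}
Chebyshev's inequality gives $\PP(|\epsilon_{tj}|<h)\ge1-\sigma^2/h^2>0$. If the noise has a density, a nonzero linear form in $z_t$ vanishes with probability zero, so $H_j\succ0$. If its coordinates are independent, the admissible regressors for $j$ are jointly independent of $\epsilon_{tj}$, so $\mu\ge(1-\sigma^2/h^2)\lambda_{\min}(\Sigma)$. At the default threshold this exceeds $0.45\,\lambda_{\min}(\Sigma)$.

\subsection{Supporting Lemmas}

\begin{lemma}[Localization]\label{lem:loc}
Suppose $R$ has a unique minimizer $W^\circ$ on a closed set $\mathcal C$, and $\lambda_1,\lambda_2\to0$. Almost surely, the minimizers of $L+\rho_\tau$ on $\mathcal C$ exist for large $T$ and tend to $W^\circ$, uniformly over the weights \eqref{eq:box}.
\end{lemma}

\begin{proof}
By the ergodic theorem and (F1), almost surely $L\to R$ uniformly on compact sets. Since $\ell(r)\ge h|r|-h^2/2$ and $\Sigma\succ0$, we have $R(W)\to\infty$ as $\|W\|\to\infty$.

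Fix $r>0$. Choose $r'>r$ so that $R>R(W^\circ)$ on the sphere $\|W-W^\circ\|=r'$. The union of this sphere with $\{W\in\mathcal C:r\le\|W-W^\circ\|\le r'\}$ is compact, so $R-R(W^\circ)\ge2\eta$ on it for some $\eta>0$. Eventually $L-L(W^\circ)\ge\eta$ there, and by convexity also outside the sphere. Moreover $\rho_\tau\ge0$, and eventually $\rho_\tau(W^\circ)<\eta$ for all weights. Every point of $\mathcal C$ at distance at least $r$ is then worse than $W^\circ$, so the minimum is attained, and only within distance $r$.
\end{proof}

\begin{lemma}[Curvature along the Segment]\label{lem:curv}
In the setting of Theorem~\ref{thm:main}, the following holds almost surely for all large $T$ and all weights. The error $\Delta=\Wh_\tau-\Ws$ is supported on admissible entries, $\Ws+\theta\Delta\in\cD$ for $0\le\theta\le1$, and $L(\Ws+\theta\Delta)-\kappa\theta^2\|\Delta\|^2$ is convex in $\theta\in[0,1]$.
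\end{lemma}

\begin{proof}
In $H_j$, replace the event $|\epsilon_{tj}|<h$ by $|\epsilon_{tj}|+r\|z_t\|<h$. By dominated convergence the resulting matrices are $\succeq\frac34\mu I$ for some $r$ with $0<r<\min_{e\in S}|\Ws_e|$. By the ergodic theorem their sample versions $\widehat H_j$ are eventually $\succeq\frac12\mu I$. By Lemma~\ref{lem:loc}, eventually $\|\Delta\|<r$ for all weights.

The support of $\Wh_\tau$ is then acyclic and contains $S$, which gives the first two claims. Each term of $L$ with $|\epsilon_{tj}|+r\|z_t\|<h$ is quadratic along the whole segment. In their sum, $\theta^2$ has coefficient $\frac1{2d}\sum_j\Delta_{\cdot j}^\top\widehat H_j\Delta_{\cdot j}\ge\kappa\|\Delta\|^2$. The other terms are convex.
\end{proof}

\begin{lemma}[Gradient Size]\label{lem:grad}
Under Assumptions~\ref{asm:reg} and~\ref{asm:uniq} there is $\nu>0$ such that, for every $y>0$,
\[
\limsup_{T\to\infty}\PP\big(d\sqrt T\,\gamma>y\big)\le2p\,e^{-y^2/(2\nu^2)}.
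\]
For unit-variance series with independent symmetric noise coordinates, one may take $\nu=\sigma$.
\end{lemma}

\begin{proof}
For admissible $e=(i,j)$, the quantity $-d\,\partial_eL(\Ws)$ is the average of $Y_t=\ell'(\epsilon_{tj})z_{ti}$. Changing this one entry of $\Ws$ stays in $\cD$, so $\partial_eR(\Ws)=0$ and $Y_t$ is centered. It is a function of $z_t$, hence geometrically mixing, and $|Y_t|\le h|z_{ti}|$. Apply (F2), the Gaussian tail bound and a union bound, with $\nu^2$ at least every limiting variance. In the symmetric case the $Y_t$ are uncorrelated and have variance at most $\sigma^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Uniform Excess-Risk Bound)}

Work on the event of Lemma~\ref{lem:curv}. Write $\cE=\cE(\tau)$, $u=\|\Delta_S\|_1$ and $v=\|\Delta_{S^c}\|_1$. Then $u\le\sqrt s\|\Delta\|$ and $u+v\le\sqrt p\|\Delta\|$.

\paragraph{Step 1: The two endpoints.}
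The convex function in Lemma~\ref{lem:curv} lies above its tangent at $\theta=0$, so $\cE\ge\langle\nabla L(\Ws),\Delta\rangle+\kappa\|\Delta\|^2$.

The function $f(\theta)=(L+\rho_\tau)(\Ws+\theta\Delta)$ is minimal on $[0,1]$ at $\theta=1$. Since $\rho_\tau$ is convex,
\[
f(1)\le f(\theta)\le(1-\theta)f(0)+\theta f(1)-\kappa\theta(1-\theta)\|\Delta\|^2.
\]
Subtract $\theta f(1)$, divide by $1-\theta$ and let $\theta\to1$. This gives $\cE\le\rho_\tau(\Ws)-\rho_\tau(\Wh_\tau)-\kappa\|\Delta\|^2$. By \eqref{eq:box}, the penalty on $e\in S$ has slope at most $\Lambda$ in absolute value at $\Ws_e$, so it falls by at most $\Lambda|\Delta_e|$. The penalty on $e\notin S$ rises by at least $\lambda_1|\Delta_e|/2$. Therefore
\begin{equation}\label{eq:sandwich}
\kappa\|\Delta\|^2-\gamma(u+v)\;\le\;\cE\;\le\;\Lambda u-\tfrac12\lambda_1v-\kappa\|\Delta\|^2.
\end{equation}

\paragraph{Step 2: Completing squares.}
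The right side of \eqref{eq:sandwich} is at most $s\Lambda^2/(4\kappa)$, and the left side is at least $-p\gamma^2/(4\kappa)$. Comparing the two sides gives $2\kappa\|\Delta\|\le\sqrt s\,\Lambda+\sqrt p\,\gamma$.

Now let $\lambda_1\ge3\gamma$, so that also $\Lambda\ge3\gamma$. The same comparison gives $2\kappa\|\Delta\|^2\le(\Lambda+\gamma)u\le2\Lambda\sqrt s\|\Delta\|$. Finally, three times the lower bound minus twice the upper bound gives
\[
\cE\ge5\kappa\|\Delta\|^2-(3\gamma+2\Lambda)u+(\lambda_1-3\gamma)v
\ge5\kappa\|\Delta\|^2-3\Lambda\sqrt s\|\Delta\|
\ge-\frac{9s\Lambda^2}{20\kappa}.\qquad\blacksquare
\]

\subsection{Proof of Corollary~\ref{cor:oracle} (Oracle Inequality and Safety)}\label{app:cor}

\paragraph{Part (a).}
Let $\varepsilon_T$ be the length of the shortest interval for $\cE$ supplied by Theorem~\ref{thm:main}. Any two values of $\cE$ differ by at most $\varepsilon_T$. This is the oracle inequality, and integrating over $\Pi$ gives safety. By Lemma~\ref{lem:grad}, $\varepsilon_T\le(s\Lambda^2+p\gamma^2)/(4\kappa)=O_p(1/T)$, which is the stated order for a fixed model.

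\paragraph{Part (b).}
Lemma~\ref{lem:grad} with $y=M\sqrt{\log d}/3$ shows that $\lambda_1\ge3\gamma$ with the stated probability. Then $\varepsilon_T\le3s\Lambda^2/(4\kappa)\le3dsB^2\lambda_1^2/\mu$. The second inequality follows from $s\le(K+1)d^2$.

\paragraph{Part (c).}
Let $\lambda_1\ge3\gamma$. For $e\in S$ the entry $\Wh_{\tau,e}$ is nonzero and can be varied within $\cD$, so stationarity gives $|\partial_eL(\Wh_\tau)|\ge\lambda_1/2$. On the other hand, $|\partial_eL(\Ws)|\le\lambda_1/3$. As $\ell'$ is $1$-Lipschitz, $\nabla L$ is eventually Lipschitz with constant $2\lambda_{\max}(\Sigma)/d$. Hence
\[
\|\Delta\|\ge\frac{d\sqrt s\,\lambda_1}{12\lambda_{\max}(\Sigma)}.
\]
Also \eqref{eq:sandwich} gives $\lambda_1v/6\le(\Lambda+\gamma)u$, so $u+v\le8Bu$ and $\cE\ge\|\Delta\|(\kappa\|\Delta\|-8B\gamma\sqrt s)$. If $\gamma/\lambda_1$ is below a small constant independent of $M$, it follows that $\cE\ge\kappa\|\Delta\|^2/2\ge c\,ds\lambda_1^2$. By Lemma~\ref{lem:grad}, the lower limit of the probability of that event tends to one as $M\to\infty$.\hfill$\blacksquare$

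\subsection{Proof of Proposition~\ref{prop:mix} (Gaussian Scale Mixtures)}

We have $\ell(x+c)+\ell(x-c)\ge2\ell(x)$, strictly if $|x|<h$ and $c\ne0$. So for independent integrable $X$ and $\xi$, with $X$ symmetric and $\PP(|X|<h)>0$,
\begin{equation}\label{eq:sym}
\E\ell(X+\xi)\ge\E\ell(X),\quad\text{with equality only if }\xi=0\text{ a.s.}
\end{equation}

\paragraph{Step 1: Minimality.}
The residual vector at $W\in\cD$ is $N\epsilon_t+\xi$, where $N=(I-W_0^\top)(I-W_0^{\star\top})^{-1}$ and $\xi$ is linear in the lags. Acyclicity gives $\det N=1$. Let $n_j$ be the rows of $N$, and set $g(y)=\E\ell(e^y\epsilon_{t1})$. Since $r\ell'(r)$ is positive and strictly increasing for $r>0$, the function $g$ is strictly convex and $g'(0)>0$.

The variable $n_j^\top\epsilon_t$ has the law of $(\sum_in_{ji}^2V_i)^{1/2}G$, and $y\mapsto\ell(\sqrt y)$ is concave. Apply \eqref{eq:sym}, and then Jensen's inequality with weights $n_{ji}^2/\|n_j\|^2$:
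\[
\E\ell(n_j^\top\epsilon_t+\xi_j)\ge\E\ell(n_j^\top\epsilon_t)\ge g(\log\|n_j\|)\ge g(0)+g'(0)\log\|n_j\|.
\]
Hadamard's inequality gives $\sum_j\log\|n_j\|\ge0$. Averaging over $j$ yields $R(W)\ge g(0)=R(\Ws)$.

\paragraph{Step 2: Equality.}
Equality forces $\xi=0$ and $\|n_j\|=1$ for all $j$. Hadamard's inequality is then tight, so $N$ is orthogonal. Equivalently,
\[
(I-W_0)(I-W_0)^\top=(I-\Ws_0)(I-\Ws_0)^\top.
\]
On the left, the $j$th diagonal entry is $1$ exactly when $j$ is a sink, and then the $j$th column equals that of $I-W_0$. The same is true on the right. So the two DAGs share a sink and its incoming weights. Subtract the outer product of this column from both sides, delete the sink and repeat. This gives $W_0=\Ws_0$. The lag blocks agree because $\xi=0$ and $\Sigma\succ0$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:tie} (Failure without Uniqueness)}

\paragraph{Step 1: The model.}
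Let $q=1.35^{-2}$. Each $\epsilon_{tj}$ independently equals $h$ or $-h$ with probability $q/2$ each, and $0$ otherwise. Its variance is $qh^2=\sigma^2$. The function $Q(a)=1+a^2-\frac q2(1-a)^2$ increases strictly from $1-q/2$ to $2$ on $[0,1]$. Choose $a\in(0,1)$ with $Q(a)=(1-q/2)^{-1}$, and put
\[
\beta=a/Q(a)\in(0,a),\qquad\theta=a/2,\qquad b=a/\sqrt{1-\theta^4},\qquad y_t=\theta\epsilon_{t1}+\epsilon_{t2}.
\]
Define the $1$-dependent process
\[
x_{t1}=\epsilon_{t1}+by_{t-1},\qquad x_{t2}=a\epsilon_{t1}+\epsilon_{t2}+\theta by_{t-1}.
\]
Then $y_t=x_{t2}-\theta x_{t1}$ and $x_{t2}=ax_{t1}-\theta by_{t-1}+\epsilon_{t2}$. This is a stable model with the edge $1\to2$ and four nonzero lag coefficients. The choice of $b$ makes the two variances equal, and we choose $\sigma$ to make them one.

The only absent edge is $2\to1$. The regression coefficients of $x_{t2}$ on $x_{t-1}$ have $\ell_1$ norm $\theta(1+\theta)b<1$, so the irrepresentable condition holds. The rest of Assumption~1 of \citet{shan} is immediate.

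\paragraph{Step 2: The tie.}
The set $\cD$ is the union of two subspaces, one for each orientation. By \eqref{eq:sym}, $\Ws$ is the unique minimizer of $R$ on the forward subspace, and $R(\Ws)=\sigma^2/2$.

On the reverse subspace, with weight $w$ on $2\to1$, the residuals are $(1-aw)\epsilon_{t1}-w\epsilon_{t2}$ and $a\epsilon_{t1}+\epsilon_{t2}$, plus arbitrary linear forms in $x_{t-1}$. By \eqref{eq:sym} those forms vanish at a minimizer. For $0<w<1$, the first residual leaves $[-h,h]$ only if $\epsilon_{t1}=-\epsilon_{t2}\ne0$, and then by $(1-a)wh$. The second leaves it only if $\epsilon_{t1}=\epsilon_{t2}\ne0$, and then by $ah$. Each event has probability $q^2/2$, so
\begin{equation}\label{eq:tie}
R=\frac{\sigma^2}2+\frac{\sigma^2}4\Big[Q(a)\Big(w-\frac a{Q(a)}\Big)^2+a^2\Big(1-\frac q2-\frac1{Q(a)}\Big)\Big].
\end{equation}
The last term is zero. By convexity, the reverse subspace has a unique minimizer $W'$, with $w=\beta$ and $R(W')=R(\Ws)$. It predicts $x_{t1}$ by $\beta x_{t2}+(1-\beta\theta)by_{t-1}$, and $x_{t2}$ by $\theta by_{t-1}$.

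The variable $Z_T=\sqrt T\,(L(W')-L(\Ws))$ is a normalized sum of i.i.d.\ centered bounded functions of $\epsilon_t$. The summand is zero at $\epsilon_t=(0,0)$ and positive at $(0,h)$. Hence $Z_T$ has a nondegenerate normal limit.

\paragraph{Step 3: The prior.}
Take $P_{12}=1/2$ and $\operatorname{logit}P_{21}=1/16$. Only the temperature $\tau$ of the edge $2\to1$ matters, and
\[
\phi(\tau):=\sqrt T\big(\rho_\tau(\Ws)-\rho_\tau(W')\big)
=a-\beta\big(\tfrac32-\mathrm{sigmoid}(\tau/16)\big)+(1+\theta)b\beta\theta
\]
is positive and strictly increasing for $\tau\ge0$. Since $\lambda_2=0$, the grouped EB objective of \citet{shan}, with its default regularizer, equals
\[
\log(1+e^{\tau/16})-Y\tau/16+(\tau-\tfrac12)^2/8
\]
up to a constant. Here $Y\in[0,1]$ is the normalized fitted strength of $2\to1$. The derivative is negative for $\tau\le1/4$, so $\hat\tau\ge1/4$.

\paragraph{Step 4: The slow rate.}
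Let $\widetilde W$ minimize $L+\rho_\tau$ on the reverse subspace. By Lemma~\ref{lem:loc} it tends to $W'$ uniformly in $\tau$. Convexity and optimality give
\[
\langle\nabla L(W'),\widetilde W-W'\rangle\le L(\widetilde W)-L(W')\le\rho_\tau(W')-\rho_\tau(\widetilde W).
\]
The gradient along the subspace is $O_p(T^{-1/2})$, as in Lemma~\ref{lem:grad}. Both ends are therefore $o_p(T^{-1/2})$, uniformly in $\tau$. The same argument applies at $\Ws$ on the forward subspace. Thus the optimal reverse objective minus the optimal forward objective is $T^{-1/2}(Z_T-\phi(\tau)+o_p(1))$.

Fix a closed interval $J$ of positive length inside $(\phi(\tau_{\min}),\phi(1/4))$. The event $Z_T\in J$ has positive limiting probability. On it, outside a set of vanishing probability, $\hat\tau$ selects the reverse orientation and $\tau_{\min}$ selects the forward one. Their excess risks then differ by $T^{-1/2}(Z_T+o_p(1))$. We may take $c=\phi(\tau_{\min})$.

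\paragraph{Step 5: The active-set assumption.}
Assumption~2 of \citet{shan} asks that alternating minimization reach a fixed point whose support is unchanged by $O(T^{-1/2})$ perturbations of $\tau$. For large $T$, each orientation has all five of its coefficients nonzero. So the orientation determines both the support and $Y\in\{0,1\}$, and EB returns one of two constants $\tau_0<\tau_1$. Raising $\tau$ lowers the reverse objective and leaves the forward one unchanged. The alternation is therefore monotone and reaches a fixed point. Its orientation survives the perturbations unless $Z_T$ is within $o_p(1)$ of $\phi(\tau_0)$ or $\phi(\tau_1)$, which has vanishing probability.\hfill$\blacksquare$

\begin{remark}[Dependence on the model]\label{rem:uniform}
Replace $a$ by $a+1/T$ and adjust $\theta,b,\sigma$ as in Step~1. The last term of \eqref{eq:tie} becomes positive, so Assumption~\ref{asm:uniq} holds for every large $T$. The loss remains convex and changes by $O(1/T)$ on bounded sets, and $\Ws$ moves by $O(1/T)$. The proofs of Lemma~\ref{lem:loc} and Step~4 are unaffected, so the gap still has order $T^{-1/2}$. Hence, even with uniqueness, $d=2$ and $s=5$, the condition $T\ge C_0s\log d$ does not make \eqref{eq:oracle} uniform over models.
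\end{remark}

\end{document}
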